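\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}
\newcommand{\OF}{\mathrm{OF}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathbb T}}

\begin{document}

\title{Sharp Oversampling Thresholds for Modulo Sampling Under Timing Jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modulo sampling acquires a bandlimited signal whose peak is $\rho$ times the range of the converter. With a perfect clock and no noise, a constant oversampling factor $\OF$ suffices for every $\rho$. We determine what timing jitter costs, with converses that hold for all recovery methods. The main result concerns unobserved independent Gaussian jitter of standard deviation $\sigma$ sampling periods, where $\OF^{-a}\le\sigma\le1$ for a fixed $a$, together with additive Gaussian noise of fixed positive variance. As $\OF\to\infty$, worst-case recovery has a sharp threshold at
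\[
\rho=\frac{\OF\,(\ln\OF)^{3/2}}{8\pi\sigma\ln\ln\OF}.
\]
Below it, a polynomial-time decoder has vanishing error, although jitter may move a sample by an unbounded number of folds. Above it, two widely separated signals are statistically indistinguishable. We also treat worst-case jitter of at most $\nu$ periods on finite records, with normalized noise level $\rho_\eta<1/2$. For fixed $\nu\in(0,1/2)$ and $\rho\to\infty$, the critical $\OF$ without time stamps is asymptotic to $2\pi\nu\rho/(1-2\rho_\eta)$. With time stamps it has order $\sqrt\rho$, with leading constant $\pi(1+O(\nu^2))$ when $\rho_\eta<1/8$ and $\nu$ is small.
\end{abstract}

\begin{IEEEkeywords}
Modulo sampling, unlimited sampling, timing jitter, bandlimited signals, phase transition, high-order differences.
\end{IEEEkeywords}

\section{Introduction}

A modulo analog-to-digital converter (ADC) avoids saturation by applying the map
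\[
\M_\lambda(x)=x-2\lambda\left\lfloor\frac{x+\lambda}{2\lambda}\right\rfloor
\]
to its input, and leaves it to a decoder to undo the folds~\cite{BKR}. Let the input $g$ be bandlimited to $\Omega$ rad/s, let $\|g\|_\infty\le\rho\lambda$, and let $T$ be the nominal sampling period. The basic design question is how large the oversampling factor $\OF=\pi/(\Omega T)$ must be for a given amplitude ratio $\rho$.

For a perfect clock and no noise, Yan, Li, Gan, Liu and Li~\cite{Yan} showed that differences of order $N$ succeed when $\OF>\pi\rho^{1/N}$. They also gave a guarantee for an imperfect clock. If every sampling instant is within $\nu T$ of its nominal value and the noise is at most $\rho_\eta\lambda$, then second-order differences succeed when
\begin{equation}\label{eq:Yan}
\rho\bigl((\Omega T)^2+4\nu\Omega T\bigr)+4\rho_\eta<1 .
\end{equation}
For fixed $\nu>0$ and large $\rho$, this asks for $\OF\approx4\pi\nu\rho/(1-4\rho_\eta)$. Any amount of jitter thus turns a constant rate into one that is linear in $\rho$. Since \eqref{eq:Yan} is a sufficient condition for one algorithm, it does not tell us whether that loss is real. Higher orders, averaging over random jitter, or knowledge of the sampling instants might each remove it.

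This paper settles the question in three jitter models.
\begin{itemize}
\item \textbf{Gaussian jitter without time stamps.} Let the jitter be independent with standard deviation $\tau=\sigma T$, where $\OF^{-a}\le\sigma\le1$, and let the additive noise be Gaussian with fixed positive variance. As $\OF\to\infty$, recovery of all signals of peak $\rho\lambda$ has a sharp threshold at
\begin{equation}\label{eq:law}
\rho\,\Omega\tau=\frac{(\ln\OF)^{3/2}}{8\ln\ln\OF}
\end{equation}
(Theorem~\ref{thm:gauss}). Near the threshold, almost all samples of a signal can be nearly uniform random numbers. The decoder uses the few samples taken where the slope is small, and bridges the rest by bandlimitedness.

\item \textbf{Bounded jitter without time stamps.} On finite records with $\rho_\eta<1/2$, the critical rate is asymptotic to $2\pi\nu\rho/(1-2\rho_\eta)$ as $\nu\sqrt\rho\to\infty$ (Theorem~\ref{thm:blind}). The linear growth in \eqref{eq:Yan} is therefore unavoidable. A second difference with unequal lags attains the optimal constant.

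\item \textbf{Bounded jitter with time stamps.} On finite records, for fixed $\nu\in(0,1/2)$ and $\rho_\eta<1/2$, the critical rate has order $\sqrt\rho$. The leading constant is $\pi(1+O(\nu^2))$ for $\rho_\eta<1/8$ and small $\nu$ (Theorem~\ref{thm:stamp}). For the worst clock, no method beats the second-order rate $\pi\sqrt\rho$ asymptotically, even without noise.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:gauss} treats Gaussian jitter, Section~\ref{sec:bounded} treats bounded jitter, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\textbf{Notations:} From now on we choose units in which $2\lambda=1$ and $T=1$, and write
\[
\M=\M_{1/2},\qquad F=\OF,\qquad L=\ln F,\qquad \omega=\pi/F .
\]
$\PW_\omega$ is the space of finite-energy functions with spectrum in $[-\omega,\omega]$. The signal class is
\[
\mathcal G=\{g\in\PW_\omega:\ g\text{ real},\ \|g\|_\infty\le\rho/2\}.
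\]
By Bernstein's inequality, $\|g^{(i)}\|_\infty\le\rho\omega^i/2$ for $g\in\mathcal G$. The distance from $x$ to $\Z$ is $\tn{x}$, the forward difference is $\Delta$, and $\sinc x=(\sin x)/x$. A polynomial is \emph{integer-valued} if it maps $\Z$ into $\Z$.

\section{Literature Review}\label{sec:lit}

Bhandari, Krahmer and Raskar~\cite{BKR} introduced recovery by high-order differences and proved that finite-energy signals are identifiable at any rate above Nyquist. Romanov and Ordentlich~\cite{RO} reached such rates constructively by linear prediction, following~\cite{OTHSW}. Romero and Shafkulovska~\cite{RS} proved injectivity on every separated set of lower density above Nyquist, and stability under an energy bound. These near-Nyquist results require known sampling instants, and they use the tails of the signal, where no folding occurs. They do not apply to unobserved jitter, or to a finite record of a signal constrained only in amplitude.

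The closest work is~\cite{Yan}, whose Theorem~2 is condition \eqref{eq:Yan}. That paper also asks how Kadec's theorem on perturbed sampling grids carries over to modulo samples. The later analysis of Liang and Wahls~\cite{LW} includes jitter in an aggregate bounded noise term. We know of no earlier converse for jittered modulo samples.

For conventional ADCs, jitter is a classical limit on resolution~\cite{Walden,Nordio}, and the reconstruction error grows gradually with it. Denoising of modulo samples has been studied by Cucuringu and Tyagi~\cite{CT} and by Fanuel and Tyagi~\cite{FT}. The latter map the samples to the unit circle, smooth locally and then unwrap, and our decoder follows that outline. In their model the noise level does not depend on the signal. Under jitter it does, and local smoothing fails on whole intervals.

Several of our tools have known ancestors. Lemma~\ref{lem:poly} is an elementary statement of the kind used for polynomial phases in~\cite{GT}. Lemma~\ref{lem:bridge} combines the use of Remez's inequality in the Logvinenko--Sereda theorem~\cite{Kov} with the classical zero counting by Jensen's formula. Widely spaced taps that keep noise gain low come from sigma-delta modulation~\cite{Gun}. Lemma~\ref{lem:chord} is related to the chord property of digital lines~\cite{Ros}.

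\section{Gaussian Jitter: Recovery From Turning Points}\label{sec:gauss}

\subsection{Problem statement}

The decoder observes
\begin{equation}\label{eq:model}
y[k]=\M\bigl(g(t_k)+\eta[k]\bigr),\qquad |k|\le n,
\end{equation}
for an unknown $g\in\mathcal G$. In this section $t_k=k+\sigma\xi_k$. The variables $\xi_k\sim\mathcal N(0,1)$ and $\eta[k]\sim\mathcal N(0,\sigma_\eta^2)$ are all independent. The decoder knows $F$, $\sigma$ and $\sigma_\eta$, but not the $t_k$. It must estimate the values $g(k)$ up to one common integer.

Define
\[
S=\frac{\sqrt L}{2\pi\sigma},\qquad K_c=\frac{\pi L}{4\ln L},\qquad
\rho_c=\frac{K_cS}{\omega}=\frac{F L^{3/2}}{8\pi\sigma\ln L}.
\]
For a real differentiable function $p$, put
\[
\mu_p(t)=e^{-2\pi^2\sigma_\eta^2}\exp\bigl(2\pi\mathrm i\,p(t)-2\pi^2\sigma^2p'(t)^2\bigr).
\]
Up to a small error, $\mu_g(k)$ is the mean of $e^{2\pi\mathrm i y[k]}$. Note that
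\begin{equation}\label{eq:mod}
|\mu_p(t)|=e^{-2\pi^2\sigma_\eta^2}\,F^{-(p'(t)/S)^2/2}.
\end{equation}
A Nyquist interval holds $F$ samples, which resolve means down to about $F^{-1/2}$. So $S$ is the slope above which the signal cannot be seen locally.

\subsection{Two Lemmas}

The first lemma turns a good fit modulo one into a good fit of real values.

\begin{lemma}[Polynomial Unwrapping]\label{lem:poly}
For each $D\ge2$ there are $c_D,C_D>0$ with the following property. Let $I$ be a set of at least $D$ consecutive integers, and let $\varphi$ be a real polynomial of degree less than $D$. Suppose that the mean of $\tn{\varphi(k)}^2$ over $I$ is at most $\alpha^2$, with $0\le\alpha\le c_D$. Then there is an integer-valued polynomial $P$ of degree less than $D$ with $|\varphi-P|\le C_D\alpha$ on the convex hull of $I$.
\end{lemma}

\begin{IEEEproof}
Constants here depend only on $D$. Let $I'$ be any set of at least $D$ consecutive integers. The maximum of a polynomial of degree less than $D$ on the hull of $I'$ is at most $C_1$ times its root mean square on $I'$. To see this, note that $I'$ contains $\lfloor|I'|/D\rfloor$ disjoint $D$-term progressions of step $\lfloor|I'|/D\rfloor$, and apply Lagrange interpolation on the one of least energy.

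Halve $I$ repeatedly, as evenly as possible, each time keeping a half on which the mean of $\tn\varphi^2$ is at most $\alpha^2$. Stop at a set with between $D$ and $2D-1$ points. Let $P$ interpolate the integers nearest to $\varphi$ at its first $D$ points. Then $P$ is integer-valued, and $|\varphi-P|=O(\alpha)<1/2$ on this last set if $c_D$ is small.

Now go back up the chain. If $|\varphi-P|<1/2$ on a set of the chain, then $|\varphi-P|=\tn\varphi$ there, so $|\varphi-P|\le C_1\alpha$ on its hull. The next hull is at most five times as long. On it, Remez's inequality gives $|\varphi-P|\le20^DC_1\alpha<1/2$. Induction finishes the proof.
\end{IEEEproof}

The second lemma is the source of the constant in \eqref{eq:law}. The function $G$ stands for the rescaled signal, and $H$ for a reconstruction error that is known to be small wherever $G$ is flat.

\begin{lemma}[Bridging Between Turning Points]\label{lem:bridge}
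Let $0<\epsilon<1$, $\beta=\epsilon/100$ and $K=(1-\epsilon)K_c$, and let $L$ be large in terms of $\epsilon$. Let $G\in C^2(\R)$ be real with $|G|,|G''|\le K/2$. Let $H$ be entire and real on $\R$, with $|H(z)|\le e^{(1+2\beta)|\operatorname{Im}z|}$. Suppose that for real $|u|\le L$,
\begin{align}
|G'(u)|\le1-2\beta&\ \Longrightarrow\ |H(u)|\le e^{-\beta L/4},\label{eq:weak}\\
|G'(u)|\le2\beta&\ \Longrightarrow\ |H(u)|\le e^{-(1/2-\beta)L}.\label{eq:strong}
\end{align}
Then $|H(0)|<1$.
\end{lemma}

See Appendix~\ref{app:bridge} for the proof.

\subsection{Recovery Algorithm and Sharp Threshold}

Fix $a\ge0$ and $0<\epsilon<1$. The decoder uses $\rho=(1-\epsilon)\rho_c$ as its amplitude bound, together with
\begin{gather*}
\beta=\frac\epsilon{100},\qquad b=\lceil a\rceil+2,\qquad \kappa=\frac{\beta}{10(b+1)},\\
D=\lceil(a+5)/\kappa\rceil,\qquad m=\lceil F^{1-\kappa}\rceil,\qquad n=\lceil F^{a+2}\rceil .
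\end{gather*}
A \emph{window} is an interval $J=[j,j+m]\subset[-n,n]$ with $j\in\Z$. Its dictionary $\mathcal P_J$ consists of the polynomials
\[
\sum_{i<D}c_i\Bigl(\frac{t-j}{m}\Bigr)^i,\qquad c_i\in F^{-3}\Z,\quad |c_i|\le\rho(\omega m)^i .
\]
We also fix a real even Schwartz function $\psi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-1-\beta,1+\beta]$.

\begin{algorithm}[t]
\caption{Recovery Under Unobserved Gaussian Jitter}\label{alg:gauss}
\begin{algorithmic}[1]
\State For each window $J$, choose $p_J\in\mathcal P_J$ to minimize $\sum_{k\in J\cap\Z}|e^{2\pi\mathrm iy[k]}-\mu_{p}(k)|^2$.
\State Set $s_J=\max_{k\in J\cap\Z}|p_J'(k)|/S$ and $e_J=F^{(s_J^2-1)/2+\beta/10}$. Call $J$ \emph{reliable} if $s_J\le1-\beta$.
\State Find $q(t)=\omega\sum_{|l|\le2n}q_l\,\psi(\omega(t-l))$, with real $|q_l|\le\rho$, such that $|q(t)-\omega^{-b}p_J^{(b)}(t)|\le2e_J$ for all reliable $J$ and all $t\in J\cap n^{-1}\Z$.
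\State For each $|k|\le n/2$, take a reliable $J=[j,j+m]$ with $|k-j|\le L/\omega$ and set
\[
\hat g[k]=\sum_{i<b}\frac{p_J^{(i)}(j)}{i!}(k-j)^i+\omega^b\!\int_j^k\!\frac{(k-t)^{b-1}}{(b-1)!}\,q(t)\,dt .
\]
\State Unfold $\hat g$ by differences of order $b$, and return the result $\tilde g$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:gauss} fits polynomials locally and keeps the fits with small slope. It extends their $b$-th derivatives to the whole record and integrates. This yields nearly noiseless modulo samples on the \emph{uniform} grid, which the difference method of~\cite{BKR,Yan} can unfold. The work consists of $F^{O(1)}$ searches in lists of size $F^{O(1)}$, one linear feasibility problem of size $F^{O(1)}$, and linear post-processing with rounding. The exponents depend on $a$ and $\epsilon$.

\begin{theorem}[Sharp Threshold Under Gaussian Jitter]\label{thm:gauss}
Fix $a\ge0$, $\sigma_\eta>0$ and $0<\epsilon<1$, and put $c=\epsilon/1000$. The following hold for all sufficiently large $F$ and all $\sigma\in[F^{-a},1]$.
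\begin{enumerate}
\item[(i)] Let $\rho\le(1-\epsilon)\rho_c$ and $n=\lceil F^{a+2}\rceil$. For every $g\in\mathcal G$, with probability at least $1-1/F$, Algorithm~\ref{alg:gauss} returns $\tilde g$ with
\[
\min_{l\in\Z}\ \max_{|k|\le n/2}|\tilde g[k]-g(k)-l|\le F^{-c}.
\]
\item[(ii)] Let $\rho\ge(1+\epsilon)\rho_c$. There are $g_1,g_2\in\mathcal G$ and an integer $0<k_1\le FL$ with
\[
g_2(0)=g_1(0),\qquad g_2(k_1)-g_1(k_1)\ge F^{c},
\]
for which the two laws of the entire sequence $(y[k])_{k\in\Z}$ are within total variation distance $F^{-c}$.
\end{enumerate}
\end{theorem}

The two parts are proved in Appendices~\ref{app:ach} and~\ref{app:conv}. In case (ii), for one of the two signals, any estimator errs by at least $F^c/4$ with probability at least $(1-F^{-c})/2$. This remains true after the best constant has been subtracted. For fixed $\sigma$, the critical rate is therefore
\[
\OF\sim\frac{8\pi\sigma\rho\,\ln\ln\rho}{(\ln\rho)^{3/2}}\qquad(\rho\to\infty).
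\]

\begin{Rem}[Origin of the Threshold]
The hardest signal resembles a triangle wave with slope just above $S$. In the variable $u=\omega t$, its turning points are $K=\rho\omega/S$ apart, and each is visible over a length of about $1/K$. A bandlimited perturbation can afford about $K/\pi$ zeros at each turning point. Its size on the visible set is then about $K^{-2K/\pi}$. Setting this equal to the noise floor $F^{-1/2}$ gives $K\sim K_c$.
\end{Rem}

\textbf{Comparison with~\cite{Yan}:} To use \eqref{eq:Yan} with Gaussian jitter on a record of polynomial length, one must take $\nu$ of order $\sigma\sqrt L$. Even without additive noise, this allows only $\rho\Omega\tau=O(L^{-1/2})$. Theorem~\ref{thm:gauss} enlarges the amplitude range by a factor of order $L^2/\ln L$ and tolerates any fixed noise variance. It also shows that no decoder goes further.

\section{Bounded Jitter: Limits of Difference-Based Recovery}\label{sec:bounded}

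We now use the model of~\cite{Yan}. In \eqref{eq:model}, the instants and the noise are arbitrary subject to
\[
|t_k-k|\le\nu,\qquad|\eta[k]|\le\rho_\eta/2 .
\]
Throughout, $0<\nu<1/2$, $0\le\rho_\eta<1/2$, $\rho\ge4$ and $F>1$. Put $u[k]=g(t_k)+\eta[k]$.

We say that \emph{unfolding is possible} if, for all sufficiently large $n$, the data always determine $(u[k])_{|k|\le n}$ up to one common integer. Without time stamps, the data are the $y[k]$. With time stamps, they also include the $t_k$. The class $\mathcal G$ shrinks as $F$ grows, so each case has a critical oversampling factor. We write $\OF_{\rm blind}$ and $\OF_{\rm stamp}$ for these.

\subsection{Second Differences With Unequal Lags}

For increasing nodes $x_k$ and indices $i<j<k$, let
\[
\chi(u;i,j,k)=u[j]-\frac{(x_k-x_j)\,u[i]+(x_j-x_i)\,u[k]}{x_k-x_i}.
\]
This is the deviation of the middle sample from the chord through the other two. If $|u[l]-g(x_l)|\le w$ for all $l$, the error formula for linear interpolation gives
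\begin{equation}\label{eq:chord}
|\chi(u;i,j,k)|\le2w+\tfrac14\rho\omega^2(x_j-x_i)(x_k-x_j).
\end{equation}
Fix an integer $M\ge1$. A \emph{test triple} is one in which one of the lags $j-i$, $k-j$ equals $1$ and the other is at most $M$. Let $\Theta\in(0,1]$ be a lower bound for the chord weight of the endpoint at lag $1$, over all triples whose other lag is exactly $M$.

\begin{lemma}[Chord Test]\label{lem:chord}
Let $d$ be an integer sequence on more than $M(2\rho+3)$ consecutive indices, with $\max d-\min d\le2\rho+2$. If $|\chi(d;i,j,k)|<\Theta$ for all test triples, then $d$ is constant.
\end{lemma}

\begin{IEEEproof}
Suppose that $d$ is constant on $j-M,\dots,j$. The triple $(j-M,j,j+1)$ gives $|d[j+1]-d[j]|<1$, so the constant run extends to the right. It extends to the left in the same way, and $d$ is constant.

Otherwise every maximal constant run has at most $M$ terms. If a run on $i+1,\dots,j$ lay above both of its neighbors, or below both, then $|\chi(d;i,j,j+1)|\ge1$. Hence $d$ is monotone. It then has at most $2\rho+3$ runs and at most $M(2\rho+3)$ terms, a contradiction.
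\end{IEEEproof}

\subsection{Recovery Without Time Stamps}

\begin{algorithm}[t]
\caption{Unfolding Under Unobserved Bounded Jitter}\label{alg:chord}
\begin{algorithmic}[1]
\State Set $x_k=k$, $M=\lfloor\sqrt2/(\omega\sqrt\rho)\rfloor$, $\theta=\rho_\eta+\nu\rho\omega+\rho\omega^2M/4$.
\For{$c_0,c_1,c_2\in\frac1{16}\Z$ with $0\le c_0\le1$, $|c_1|\le\sqrt\rho$, $|c_2|\le1$}
\State For $0\le i\le M$, let $\tilde u[i-n]$ be the point of $y[i-n]+\Z$ nearest to $c_0+c_1i/M+c_2i^2/M^2$.
\State For each later $k$, let $\tilde u[k]$ be the point of $y[k]+\Z$ nearest to $\tilde u[k-1]+(\tilde u[k-1]-\tilde u[k-1-M])/M$.
\State Return $\tilde u$ if $\max\tilde u-\min\tilde u\le\rho+1$ and $|\chi(\tilde u;\cdot)|\le\theta$ on all test triples.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bounded Jitter Without Time Stamps]\label{thm:blind}
\leavevmode
\begin{enumerate}
\item[(i)] If $\rho_\eta+\nu\rho\omega+\omega\sqrt{\rho/2}<1/2$ and $n\ge M(\rho+2)$, then Algorithm~\ref{alg:chord} returns $u$ up to a common integer.
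\item[(ii)] If $\rho_\eta+(\rho-2)\sin(\nu\omega)>1/2$, then unfolding without time stamps is impossible.
\end{enumerate}
Consequently, for fixed $\rho_\eta$ and $\nu\sqrt\rho\to\infty$,
\[
\OF_{\rm blind}\sim\frac{2\pi\nu\rho}{1-2\rho_\eta}.
\]
\end{theorem}

Appendix~\ref{app:blind} contains the proof. The inequality behind part (i) is $2\theta<M/(M+1)$. For $M=1$ it is exactly \eqref{eq:Yan}. A long lag lowers the noise gain of the predictor from $4$ to nearly $2$, and part (ii) shows that nothing more can be gained.

\subsection{Recovery With Time Stamps}

\begin{theorem}[Bounded Jitter With Time Stamps]\label{thm:stamp}
Suppose that the decoder knows the instants $t_k$.
\begin{enumerate}
\item[(i)] Unfolding is possible if $\rho\omega^2<(1-2\rho_\eta)^2/12$.
\item[(ii)] Let $\alpha=1/8-\rho_\eta>0$, $\nu\le\alpha/20$ and $\omega\le\alpha$. Then unfolding is possible if $\rho\omega^2\le1-13\nu^2/\alpha^2$.
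\item[(iii)] Let $\nu\le1/4$ and $F\ge7/\nu^2$. If $\rho\ge(F+1)^2/\pi^2+2$, then unfolding is impossible, even when $\rho_\eta=0$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:stamp} contains the proof. A larger $\nu$ only allows more clocks, so we obtain the following.

\begin{corollary}
For fixed $\nu$ and $\rho_\eta$, $\OF_{\rm stamp}$ has order $\sqrt\rho$ as $\rho\to\infty$, and $\OF_{\rm stamp}\ge(1-o(1))\pi\sqrt\rho$. If $\alpha=1/8-\rho_\eta>0$ and $\nu\le\alpha/20$, then also
\[
\OF_{\rm stamp}\le\bigl(1-13\nu^2/\alpha^2\bigr)^{-1/2}\pi\sqrt\rho
\]
for all large $\rho$.
\end{corollary}

\begin{Rem}[Kadec's Theorem]
On finite records, no $\nu>0$ allows a single oversampling factor to serve all amplitudes and all clocks. In this sense Kadec's theorem has no analogue for modulo samples. This is consistent with~\cite{RS}, where the record is infinite and includes the tails of the signal. Table~\ref{tab} collects the three thresholds.
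\end{Rem}

\begin{table}[t]
\centering
\caption{Critical $\OF$ as $\rho\to\infty$ at fixed jitter and noise levels. The last row assumes $\rho_\eta<1/8$ and small $\nu$.}
\label{tab}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lcc}
\toprule
Jitter model & Sufficient by~\cite{Yan} & Threshold\\
\midrule
Gaussian, no stamps & -- & $\dfrac{8\pi\sigma\rho\ln\ln\rho}{(\ln\rho)^{3/2}}$\\
Bounded, no stamps & $\dfrac{4\pi\nu\rho}{1-4\rho_\eta}$ & $\dfrac{2\pi\nu\rho}{1-2\rho_\eta}$\\
Bounded, stamps & $\dfrac{4\pi\nu\rho}{1-4\rho_\eta}$ & $(1+O(\nu^2))\,\pi\sqrt\rho$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}\label{sec:con}

\subsubsection*{Summary}
Unobserved jitter limits the dynamic range of modulo sampling whatever the decoder. The quantity that matters is the product of $\rho$, the bandwidth and the jitter. In the regimes treated here, its critical value is asymptotic to $1/2-\rho_\eta$ for worst-case jitter and to \eqref{eq:law} for Gaussian jitter. Time stamps reduce the worst-case oversampling from order $\rho$ to order $\sqrt\rho$, and no further.

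\subsubsection*{Limitations and Future Work}
The results are theoretical, and we report no experiments. Theorem~\ref{thm:gauss} is asymptotic and converges slowly. The running time of Algorithm~\ref{alg:gauss} has a large exponent, so a practical version remains to be found. All thresholds refer to the worst signal in $\mathcal G$, and typical signals may tolerate more jitter. We have not determined the bounded-jitter thresholds when $\nu\sqrt\rho$ stays bounded, nor treated random jitter that is correlated or non-Gaussian.

\appendices

\section{Standard Inequalities}\label{app:tools}

\emph{Entire functions}~\cite{Boas}. If $h$ has exponential type at most $\omega$ and is bounded on $\R$, then $\|h^{(i)}\|_\infty\le\omega^i\|h\|_\infty$ and $|h(z)|\le e^{\omega|\operatorname{Im}z|}\|h\|_\infty$.

\emph{Polynomials}~\cite{BE}. Let $Q$ be a real polynomial of degree at most $d$, let $I$ be an interval, and let $E\subset I$ have positive measure.
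\begin{itemize}
\item Remez: $\sup_I|Q|\le(4|I|/|E|)^d\sup_E|Q|$.
\item Markov: $\sup_I|Q'|\le(2d^2/|I|)\sup_I|Q|$.
\item Bernstein--Walsh: $|Q|\le(1+\sqrt2)^d\sup_I|Q|$ on the complex disc with diameter $I$.
\end{itemize}

\emph{Hellinger distance}~\cite[Sec.~2.4]{Tsy}. The metric given by $d_H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$ dominates total variation. Its square is subadditive over independent coordinates, and is at most both the Kullback--Leibler and the $\chi^2$ divergence. Let $\eta\sim\mathcal N(0,\sigma_\eta^2)$ be independent of $(X,X')$. Convexity and data processing for the Kullback--Leibler divergence then give
\begin{equation}\label{eq:KL}
d_H^2\bigl(\M(X+\eta),\M(X'+\eta)\bigr)\le\frac{\E(X-X')^2}{2\sigma_\eta^2}.
\end{equation}

\emph{A taper.} We use $W(u)=\sinc(u/L^2)^{\lceil L\rceil}$. For large $L$ its type is at most $\beta$. Also $W(0)=1$, $|W|\le1$ on $\R$, and
\begin{equation}\label{eq:W}
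|W(u)|\le(L^2/|u|)^L\qquad(|u|\ge L^2).
\end{equation}

\section{Proof of Lemma~\ref{lem:bridge}}\label{app:bridge}

By Stirling's formula, we can fix an integer $M_0=M_0(\beta)$ with $\sum_{i=1}^{M_0-1}\ln(M_0/i)\ge(1-\beta)M_0$. Put
\[
\ell=(1+4\beta)K,\qquad \ell'=(1+2\beta)\ell,\qquad R=M_0\ell' .
\]
Then $R=O(L/\ln L)$, so $R\le L$. By Bernstein's inequality, $|H^{(i)}|\le2^i$ on $\R$.

\emph{Case 1: $|G'|>\beta$ on some interval $I\subset[-R,R]$ of length $\ell$.} Then $G'$ has one sign on $I$, so $\int_I|G'|\le K$. The set $E=\{u\in I:|G'(u)|\le1-2\beta\}$ therefore has measure at least $\ell-K/(1-2\beta)\ge\beta K$.

Let $C_0=8R/(\beta K)$, which depends only on $\beta$, and let $d=\lceil4eC_0R\rceil=o(L)$. Let $Q$ be the Taylor polynomial of $H$ at $0$ of degree $d-1$. On $[-R,R]$ we have $|H-Q|\le(2eR/d)^d\le(2C_0)^{-d}$. By \eqref{eq:weak} and Remez's inequality,
\[
|H(0)|=|Q(0)|\le C_0^d\bigl(e^{-\beta L/4}+(2C_0)^{-d}\bigr)=o(1).
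\]

\emph{Case 2: every such interval contains a point with $|G'|\le\beta$.} Choose a maximal $\beta\ell$-separated subset $\{u_j\}$ of
\[
\{u:\ |u|\le R-1,\ |G'(u)|\le\beta\}.
\]
It has $O(1)$ points. For $1\le i<M_0$, consider the open interval $((i-1)\ell',i\ell')$. Its middle part of length $\ell$ contains a point with $|G'|\le\beta$. By maximality, the open interval contains some $u_j$. The same holds for its mirror image. Hence
\begin{equation}\label{eq:count}
\sum_j\ln\frac{R}{|u_j|}\ge2(1-\beta)M_0 .
\end{equation}

Let $r=2\beta/K$. On $[u_j-r,u_j+r]$ we have $|G'|\le2\beta$, so \eqref{eq:strong} applies there. On the disc $|z-u_j|\le r$, the Taylor polynomial of $H$ at $u_j$ of degree $d=\lceil L/\ln L\rceil$ has error $O((2r)^d)=e^{-(1+o(1))L}$. Since $(1+\sqrt2)^d=e^{o(L)}$, the Bernstein--Walsh inequality gives
\begin{equation}\label{eq:disc}
|H(z)|\le e^{-(1/2-2\beta)L}\qquad(|z-u_j|\le r).
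\end{equation}
If $0$ lies in one of these discs, we are done. Otherwise, let $\mathcal D$ be the disc $|z|<R$ with the small discs removed, and put
\[
\Pi(z)=\prod_j\frac{R(z-u_j)}{R^2-u_jz},\qquad N=\frac{(1+4\beta)\ell'}{\pi}.
\]
On $|z|=R$ we have $|\Pi|=1$. On $|z-u_j|=r$, the $j$-th factor has modulus at least $r/(2R)$, and the others are bounded below by a constant. Since $R/r=O(L^2/(\ln L)^2)$, on the small circles
\begin{align*}
N\ln\frac1{|\Pi|}&\le2N\ln L\\
&=(1+4\beta)^2(1+2\beta)(1-\epsilon)\frac L2\le\Bigl(\frac12-2\beta\Bigr)L .
\end{align*}

Let $V\ge0$ be harmonic in $|z|<R$ with boundary values $(1+2\beta)|\operatorname{Im}z|$. Then $V(0)=2(1+2\beta)R/\pi$. The function $\ln|H|-V-N\ln|\Pi|$ is subharmonic in $\mathcal D$. It is at most $0$ on the outer circle by the growth bound, and on the small circles by \eqref{eq:disc}. The maximum principle and \eqref{eq:count} give
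\[
\ln|H(0)|\le\frac{2R}{\pi}\bigl[(1+2\beta)-(1+4\beta)(1-\beta)\bigr]<0 .
\]
This proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gauss}(i)}\label{app:ach}

We may assume $\rho=(1-\epsilon)\rho_c$. Then
\[
\rho\omega/S=K:=(1-\epsilon)K_c,\qquad \rho\le F^{a+1}L^{3/2},\qquad\rho\omega^b=o(1).
\]
Constants and $o(1)$ terms depend only on $a$, $\epsilon$, $\sigma_\eta$ and $\psi$.

\emph{Step 1: Local fits.} Fix a window $J=[j,j+m]$. Take the Taylor polynomial of $g$ at $j$ of degree $D-1$, in the variable $(t-j)/m$, and round its coefficients toward zero to $F^{-3}\Z$. This gives $p_J^*\in\mathcal P_J$. Since $\rho(\omega m)^D=O(F^{-3})$,
\begin{equation}\label{eq:taylor}
|(p_J^*-g)^{(i)}|=O(F^{-3}m^{-i})\quad\text{on }J,\quad0\le i\le b .
\end{equation}
Since $\omega m\le1$, every $p\in\mathcal P_J$ satisfies
\begin{equation}\label{eq:dict}
|p^{(i)}|=O(\rho\omega^i)\quad\text{on }J .
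\end{equation}

Replacing $g(k+\sigma\xi_k)$ by $g(k)+\sigma\xi_kg'(k)$ shows that
\[
|\E e^{2\pi\mathrm iy[k]}-\mu_g(k)|=O(\sigma^2\rho\omega^2)=O(L^{3/2}/F).
\]
So on $J\cap\Z$ we can write $e^{2\pi\mathrm iy[k]}=\mu_{p_J^*}(k)+w_k+w_k'$. Here the $w_k$ are independent and centered with $|w_k|\le2$, and $w'$ is deterministic with $\|w'\|_2\le1$.

For a fixed vector $v$, Hoeffding's inequality gives
\[
\Pr\bigl(\operatorname{Re}\langle v,w\rangle>x\|v\|_2\bigr)\le e^{-x^2/8}.
\]
Apply this to $v=\mu_p-\mu_{p_J^*}$ for all $F^{O(1)}$ pairs $(J,p)$, with $x$ a large constant times $\sqrt L$. For $p=p_J$, minimality gives $\|v\|_2^2\le2\operatorname{Re}\langle v,w+w'\rangle$. Hence, with probability at least $1-1/F$,
\begin{equation}\label{eq:LS}
\sum_{k\in J\cap\Z}|\mu_{p_J}(k)-\mu_{p_J^*}(k)|^2=O(L)\quad\text{for all }J .
\end{equation}
We assume \eqref{eq:LS}. The rest of the proof is deterministic.

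\emph{Step 2: Reliable windows are accurate.} For $r,r'\ge0$ and real $x$, we have $|re^{2\pi\mathrm ix}-r'|\ge2r\tn x$. By \eqref{eq:mod} and \eqref{eq:LS}, the mean of $\tn{p_J-p_J^*}^2$ on $J\cap\Z$ is therefore $O(LF^{s_J^2-1+\kappa})$. This is $o(1)$ if $J$ is reliable.

Apply Lemma~\ref{lem:poly}, then Markov's inequality and \eqref{eq:taylor}. Since $(b+1)\kappa=\beta/10$, we obtain an integer-valued polynomial $P_J$ with
\begin{equation}\label{eq:sound}
|(p_J-g-P_J)^{(i)}|\le\omega^ie_J\quad\text{on }J,\quad0\le i\le b .
\end{equation}
For reliable $J$ we have $F^{-1/2}\le e_J\le F^{-2\beta/5}$. By \eqref{eq:dict} and \eqref{eq:sound}, $|P_J^{(b)}|=o(1)$ on $J$. The integer-valued polynomial $\Delta^bP_J$ thus vanishes at more than $D$ points. Hence $\deg P_J<b$.

\emph{Step 3: Flat windows are reliable.} Suppose $|g'(t)|\le sS$ for some $t\in J$, where $s\le1-2\beta$. By \eqref{eq:dict}, for every $p\in\mathcal P_J$ the ratio $p'/S$ varies on $J$ by $O(K\omega m)=o(1)$. Hence $|\mu_{p_J^*}|\ge F^{-s^2/2-o(1)}$ on $J$.

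By \eqref{eq:LS}, some $k\in J\cap\Z$ has $|\mu_{p_J}(k)-\mu_{p_J^*}(k)|=O(\sqrt L\,F^{-(1-\kappa)/2})$. This is less than half of $|\mu_{p_J^*}(k)|$. By \eqref{eq:mod}, $|p_J'(k)|/S\le s+o(1)$. Therefore
\begin{equation}\label{eq:complete}
s_J\le s+o(1),
\end{equation}
and $J$ is reliable.

\emph{Step 4: The linear problem.} Let $v=\omega^{-b}g^{(b)}$. Then $\|v\|_\infty\le\rho/2$ and $v(t)=\omega\sum_{l\in\Z}v(l)\psi(\omega(t-l))$. Since $\omega n\ge F$ and $\psi$ decays faster than any power, the terms with $|l|>2n$ contribute at most $1/F$ on $[-n,n]$. By \eqref{eq:sound}, the choice $q_l=v(l)$ is feasible in line~3.

Let $q$ be any feasible solution and put $h=q-v$. This function is real, has type at most $(1+\beta)\omega$, and satisfies $\|h\|_\infty=O(\rho)$. On a reliable $J$ we have $|h|\le3e_J$ at the grid points. Between grid points, $h$ changes by $O(\rho\omega/n)\le e_J$. So $|h|\le4e_J$ on $J$. By \eqref{eq:complete}, for $|t|\le n$,
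\begin{equation}\label{eq:h}
|h(t)|\le\begin{cases}4F^{-2\beta/5},&|g'(t)|\le(1-2\beta)S,\\ F^{-1/2+\beta/2},&|g'(t)|\le2\beta S.\end{cases}
\end{equation}

\emph{Step 5: Bridging.} We claim that
\begin{equation}\label{eq:global}
|h(t)|\le F^{-\beta/8}\qquad(|t|\le3n/4).
\end{equation}
Suppose that this fails at $t^*$, and put $h_1(u)=h(u/\omega)W(u-\omega t^*)$. This function has type at most $1+2\beta$. By \eqref{eq:W}, $|h_1(u)|<1/F$ when $|u-\omega t^*|\ge e^{a+4}L^2$. So $|h_1|$ attains its maximum at some $u_0=\omega t^*+O(L^2)$, and that maximum exceeds $F^{-\beta/8}$. Put
\[
H(z)=\frac{h_1(u_0+z)}{h_1(u_0)},\qquad G(u)=\frac\omega S\,g\Bigl(\frac{u_0+u}\omega\Bigr).
\]
Then $|G|,|G''|\le K/2$ and $|H(z)|\le e^{(1+2\beta)|\operatorname{Im}z|}$. For $|u|\le L$, the point $(u_0+u)/\omega$ lies in $[-n,n]$. Hence \eqref{eq:h} implies \eqref{eq:weak} and \eqref{eq:strong}. Lemma~\ref{lem:bridge} now contradicts $H(0)=1$.

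\emph{Step 6: Integration and unfolding.} Let $|k|\le n/2$. By the mean value theorem, $|g'|\le S/2$ at some point of $[k,k+2K/\omega]$. By Step~3, the window required in line~4 exists. Apply Taylor's formula to $g+P_J$, whose $b$-th derivative is $g^{(b)}$. With \eqref{eq:sound} and \eqref{eq:global}, this gives
\[
|\hat g[k]-g(k)-d[k]|=O(L^bF^{-\beta/8})\le F^{-c},
\]
where $d[k]=P_J(k)\in\Z$.

It remains to carry out line~5. We have $|\Delta^b(\hat g-d)|\le\rho\omega^b/2+2^bF^{-c}<1/2$, so rounding $\Delta^b\hat g$ yields $\Delta^bd$. Suppose that $\Delta^{i+1}d$ is known for some $1\le i<b$. Summation gives $\Delta^id$ up to an integer constant. The average of $\Delta^i(\hat g-d)$ telescopes and is $O(\rho/n)=o(1)$, so rounding determines that constant. A last summation gives $d$ up to a common integer. Subtracting it from $\hat g$ gives $\tilde g$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gauss}(ii)}\label{app:conv}

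Let $\beta=\epsilon/100$, $\ell=(1+\epsilon/2)K_c$ and $r=(\ln L)^2/L$.

\emph{Step 1: A slope profile with fast sign changes.} Let $\phi$ be the probability density proportional to $\sinc^4(u/8)$. Its spectrum lies in $[-1/2,1/2]$. Fix $U\ge1$ with $\int_{|u|>U}\phi\le\beta/4$, and put $\phi_1(u)=u\,\phi(u/U)$. The function $\phi_1$ is odd, is nonnegative for $u\ge0$, and is $O((1+|u|)^{-3})$. Its spectrum also lies in $[-1/2,1/2]$, and $\phi_1(u)\ge c_1u$ on $[0,U]$ for some $c_1>0$.

With $\Sigma(u)=\operatorname{sign}\sin(\pi u/\ell)$, define
\[
s(u)=(1+2\beta)(\Sigma*\phi)(u)+\frac3{c_1r}\sum_{j\in\Z}(-1)^j\phi_1(u-j\ell).
\]
This is a trigonometric polynomial with frequencies in $[-1/2,1/2]$, and $s(u+\ell)=-s(u)$.

On $[0,\ell]$, the terms $j=0,1$ are nonnegative, and the other terms contribute $O(1/(r\ell^3))=o(1)$. On $[U,\ell-U]$ we have $\Sigma*\phi\ge1-\beta/2$. On $[r,U]$ and $[\ell-U,\ell-r]$, one of the terms $j=0,1$ contributes at least $3$, while $|\Sigma*\phi|\le1$. Hence
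\begin{equation}\label{eq:steep}
|s(u)|\ge1+\beta\quad\text{if }\operatorname{dist}(u,\ell\Z)\ge r .
\end{equation}
Moreover, $\int_0^\ell|s|\le(1+2\beta)\ell+O(1/r)\le(1+3\beta)\ell$.

\emph{Step 2: The two signals.} Put
\[
g_0(t)=-\frac{S}{2\omega}\int_{\omega t}^{\omega t+\ell}s(u)\,du .
\]
Then $g_0'(t)=S\,s(\omega t)$ and
\[
\|g_0\|_\infty\le(1+3\beta)(1+\epsilon/2)\rho_c/2\le(1+0.6\epsilon)\rho_c/2 .
\]
Let $g_1(t)=g_0(t)\sinc(\zeta t)$, where $0<\zeta\le\omega/2$ is so small that $|g_1'-g_0'|\le\beta S/4$ for $|\omega t|\le L^3$. Let $g_2=g_1+f$, where
\[
f(t)=F^\beta\sin^N\Bigl(\frac{\pi\omega t}\ell\Bigr)W(\omega t),\qquad N=\Bigl\lfloor\frac{(1-\beta)\ell}\pi\Bigr\rfloor .
\]
Both $g_1$ and $f$ lie in $\PW_\omega$. Since $F^\beta=o(\rho_c)$, both signals have peak at most $(1+\epsilon)\rho_c/2$, so they lie in $\mathcal G$. We have $f(0)=0$. At the integer $k_1$ nearest to $\ell/(2\omega)$, we have $f(k_1)=(1-o(1))F^\beta\ge F^c$.

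\emph{Step 3: Indistinguishability.} Let $\delta_k$ be the squared Hellinger distance between the two laws of $y[k]$. There are three kinds of index.

(a) Suppose $|\omega k|>L^3$. Except with probability $2e^{-k^2/8}$, we have $|t_k|\ge|k|/2$, and then $|f(t_k)|\le F^\beta(2L^2/|\omega k|)^L$ by \eqref{eq:W}. In all cases $|f|\le F^\beta$. Since $(2/L)^{L}$ is smaller than any fixed power of $1/F$, \eqref{eq:KL} shows that these $\delta_k$ sum to $O(1/F)$.

(b) Suppose $|\omega k|\le L^3$ and $\operatorname{dist}(\omega k,\ell\Z)<r$. Except with probability $2e^{-r^2/(2\omega^2)}$, we have $\operatorname{dist}(\omega t_k,\ell\Z)\le2r$. Since $\ln(\ell/r)=(2-o(1))\ln L$, in that case
\[
|f(t_k)|\le F^\beta(2\pi r/\ell)^N=F^{\beta-(1-\beta)(1+50\beta)/2+o(1)}.
\]
By \eqref{eq:KL}, $\delta_k=O(F^{-1-\beta})$.

(c) Suppose $|\omega k|\le L^3$ and $\operatorname{dist}(\omega k,\ell\Z)\ge r$. We have $|f'|\le\omega F^\beta=o(S)$. By \eqref{eq:steep}, $|g_i'(k)|\ge(1+\beta/2)S$ for $i=1,2$. By \eqref{eq:KL}, the law of $y[k]$ under $g_i$ is within squared distance $O(\sigma^4\|g_i''\|_\infty^2)=O(L^3/F^2)$ of the law of
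\[
\M\bigl(g_i(k)+\sigma\xi_kg_i'(k)+\eta[k]\bigr).
\]
This is a wrapped Gaussian with variance parameter $v\ge(1+\beta)L/(4\pi^2)$. By Parseval's identity, its $\chi^2$ divergence from the uniform law is $2\sum_{j\ge1}e^{-4\pi^2j^2v}=O(F^{-1-\beta})$. The triangle inequality gives $\delta_k=O(F^{-1-\beta})$.

Cases (b) and (c) cover $O(FL^3)$ indices. Thus $\sum_{k\in\Z}\delta_k=O(L^3F^{-\beta})$, and the total variation distance is at most $F^{-c}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}

\emph{Part (i).} We have $|u[k]-g(k)|\le w$, where $w=(\rho_\eta+\nu\rho\omega)/2<1/4$. The hypothesis gives $M\ge1$, and the choice of $M$ gives
\[
\frac{\rho\omega^2M}4+\frac1{2(M+1)}\le\omega\sqrt{\rho/2}.
\]
Hence $2\theta<M/(M+1)$, and we may take $\Theta=M/(M+1)$. By \eqref{eq:chord}, the true sequence $u$ passes the tests in line~5.

We first show that some candidate reproduces $u$. On the first $M+1$ indices, $g$ differs from its quadratic Taylor polynomial at $-n$ by at most $\rho\omega^3M^3/12\le\sqrt2/(6\sqrt\rho)<1/8$. In the variable $i/M$, the linear and quadratic coefficients are at most $\sqrt{\rho/2}$ and $1/2$ in modulus. Subtract an integer from the constant term and round all three coefficients to $\frac1{16}\Z$. This gives a candidate of line~2, and the rounding costs at most $3/32$.

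Since $w+1/8+3/32<1/2$, line~3 then returns the first $M+1$ values of $u$ up to a common integer. The prediction error in line~4 is
\[
\frac{M+1}M\,\bigl|\chi(u;k-1-M,k-1,k)\bigr|<\frac12,
\]
so all later values are correct too. The algorithm therefore returns some $\tilde u$. For any returned $\tilde u$, the integer sequence $\tilde u-u$ satisfies the hypotheses of Lemma~\ref{lem:chord}, so it is constant.

\emph{Part (ii).} Let $A=\rho/2-1$. Choose $\omega'<\omega$ so that $\varphi=\nu\omega'$ satisfies $\rho_\eta+2A\sin\varphi>1/2$. Put
\[
g_1(t)=A\cos\omega't,\qquad g_2(t)=(A+\tfrac12)\cos\omega't-\tfrac12 .
\]
Let $d[k]=0$ if $\cos\omega'k\ge0$, and $d[k]=1$ otherwise. We claim that for $t,t'\in[k-\nu,k+\nu]$, the function
\[
E_k(t,t')=g_1(t)-g_2(t')-d[k]
\]
takes a value greater than $-\rho_\eta$ and a value less than $\rho_\eta$.

A shift by $\pi/\omega'$ turns $g_1(t)-g_2(t')$ into $1-(g_1(t)-g_2(t'))$. So it suffices to treat a window whose center has phase distance $v\in[0,\pi/2]$ from a peak. If $v\le\varphi$, the window contains the peak, where both signals attain their maximum $A$. Then $E_k$ takes both signs. If $v>\varphi$, the phases $(v,v)$ give the value $(1-\cos v)/2>0$. The phases $(v+\varphi,v-\varphi)$ give
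\[
\frac{1-\cos(v-\varphi)}2-2A\sin v\sin\varphi\le\Bigl(\frac12-2A\sin\varphi\Bigr)\sin v,
\]
which is less than $\rho_\eta$. This proves the claim.

Fix $n$ and multiply both signals by $\sinc(\zeta t)$. For small $\zeta>0$ they lie in $\mathcal G$, and the strict inequalities persist for all $|k|\le n$. By continuity, each window contains $t_k,t_k'$ with $|E_k(t_k,t_k')|\le\rho_\eta$. Give the two configurations the noises $\mp E_k(t_k,t_k')/2$. Their unfolded sequences then differ by exactly $d$. The data agree, and $d$ is not constant once $n$ is large.

\emph{The asymptotic formula.} Take $\omega=(1\pm\epsilon)(1/2-\rho_\eta)/(\nu\rho)$ for a fixed small $\epsilon>0$. Then $\omega\sqrt\rho\to0$ and $(\rho-2)\sin\nu\omega\sim\nu\rho\omega$. Part (i) applies for the minus sign, and part (ii) for the plus sign. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:stamp}}\label{app:stamp}

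For parts (i) and (ii), take two configurations with the same instants and the same data. Their unfolded sequences differ by an integer sequence $d$. The difference $f$ of their signals satisfies $\|f\|_\infty\le\rho$ and $|f(t_k)-d[k]|\le\rho_\eta$. We must show that $d$ is constant when $n$ is large.

\emph{Part (i).} Use the nodes $x_k=t_k$ and $M=\lceil4/(1-2\rho_\eta)\rceil$. Since $\nu<1/2$, we may take $\Theta=1-2/M$. Also $M+1\le6/(1-2\rho_\eta)$. By \eqref{eq:chord}, on every test triple,
\[
|\chi(d;\cdot)|\le2\rho_\eta+\rho\omega^2(M+1)<2\rho_\eta+\frac{1-2\rho_\eta}2\le\Theta .
\]
Lemma~\ref{lem:chord} applies.

\emph{Part (ii).} Here $|f''|\le\rho\omega^2\le1$ and $|f'''|\le\omega$. Let $Q=\lfloor\alpha/(4\nu)\rfloor$, so that $Q\ge5$ and $Q\ge\alpha/(5\nu)$. Let $n\ge\max(16\rho,2Q+4)$.

By the mean value theorem, $|f'|\le1/8$ at some point of $[-n/2,n/2]$. The nearest integer $k_0$ has $|f'(k_0)|\le5/8$. Hence $|f'|\le2Q$ within distance $Q+1/2$ of $k_0$, and
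\[
|f(k)-d[k]|\le\rho_\eta+2\nu Q\le\tfrac18-\tfrac\alpha2\qquad(|k-k_0|\le Q).
\]
In this range, $|\Delta^3d|\le1-4\alpha+\omega<1$. So $d$ is a quadratic there, with a constant integer second difference $A$. The second difference at lag $Q$ gives
\[
|A|\le\rho\omega^2+\frac1{2Q^2}\le\rho\omega^2+\frac{25\nu^2}{2\alpha^2}<1 .
\]
Thus $d$ is linear in this range. Its slope is an integer, and the central difference at $k_0$ bounds it by $5/8+\omega/6+1/8<1$. So $d$ is constant near $k_0$.

Now suppose that $d$ is constant on three consecutive indices. Extrapolate $f$ quadratically from their instants to an adjacent instant. On the uniform grid, the Lagrange weights have moduli $1,3,3$. Here their moduli sum to at most $7\bigl(\frac{1+2\nu}{1-2\nu}\bigr)^2\le7+63\nu$. The interpolation error is at most $\omega(1+2\nu)^3\le2\omega$. The adjacent value of $d$ therefore differs from the constant by at most
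\[
(8+63\nu)\rho_\eta+2\omega\le1-8\alpha+8\nu+2\omega<1 .
\]
By induction in both directions, $d$ is constant.

\emph{Part (iii).} Put
\[
P=\lfloor F\rfloor+1,\quad\omega'=\frac\pi P,\quad N=\lceil\omega'^{-2}\rceil,\quad A=\frac N{\cos(\omega'/2)} .
\]
Then $\omega'<\omega\le\pi\nu^2/7$ and $\omega'^{-2}\le A\le\omega'^{-2}+2\le\rho$. Let $f(x)=-A\cos\omega'x$. We claim that for every $x\in\Z+\frac12$, the image of $[x-\nu,x+\nu]$ under $f$ has an integer in its interior.

Since $f(-x)=f(x)$ and $f(P-x)=-f(x)$, we may assume $1/2\le x\le P/2$. On the window,
\[
f'\ge A\omega'\sin\bigl(\omega'(x-\nu)\bigr)\ge\tfrac2\pi(x-\nu)\ge x/4 .
\]
So the image contains the interval of radius $\nu x/4$ about $f(x)$. This proves the claim if $x>2/\nu$. If $x\le2/\nu$, Taylor's formula for $f(x)+N=A(\cos(\omega'/2)-\cos\omega'x)$ gives
\begin{align*}
\Bigl|f(x)+N-\frac{x^2-1/4}2\Bigr|&\le\omega'^2\Bigl(x^2+\frac{x^4}8\Bigr)\\
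&\le\frac{9\omega'^2x}{8\nu^3}<\frac{\nu x}4 .
\end{align*}
The number $(x^2-1/4)/2$ is an integer, so the claim follows.

Fix $n$ and put $f_\zeta(t)=f(t-\frac12)\sinc(\zeta t)$. For small $\zeta>0$, the signals $\pm f_\zeta/2$ lie in $\mathcal G$. Moreover, each window $[k-\nu,k+\nu]$ with $|k|\le n$ still contains an instant $t_k$ with $f_\zeta(t_k)\in\Z$. On this clock the two signals have the same noiseless modulo samples. Their unfolded sequences differ by $f_\zeta(t_k)$, which takes both signs when $n\ge P$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BKR} A.~Bhandari, F.~Krahmer, and R.~Raskar, ``On unlimited sampling and reconstruction,'' \emph{IEEE Trans. Signal Process.}, vol.~69, pp.~3827--3839, 2021.

\bibitem{Yan} W.~Yan, Z.~Li, L.~Gan, H.~Liu, and G.~Li, ``Difference-based recovery for modulo sampling: Tightened bounds and robustness guarantees,'' arXiv:2509.12971, 2025.

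\bibitem{RO} E.~Romanov and O.~Ordentlich, ``Above the Nyquist rate, modulo folding does not hurt,'' \emph{IEEE Signal Process. Lett.}, vol.~26, no.~8, pp.~1167--1171, 2019.

\bibitem{OTHSW} O.~Ordentlich, G.~Tabak, P.~K. Hanumolu, A.~C. Singer, and G.~W. Wornell, ``A modulo-based architecture for analog-to-digital conversion,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~12, no.~5, pp.~825--840, 2018.

\bibitem{RS} J.~L. Romero and I.~Shafkulovska, ``Stability in unlimited sampling,'' arXiv:2603.24425, 2026.

\bibitem{LW} Z.~Liang and S.~Wahls, ``Modulo sampling via neural estimation and difference-based correction,'' arXiv:2612.07593, 2026.

\bibitem{Walden} R.~H. Walden, ``Analog-to-digital converter survey and analysis,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~17, no.~4, pp.~539--550, 1999.

\bibitem{Nordio} A.~Nordio, C.-F. Chiasserini, and E.~Viterbo, ``Signal reconstruction errors in jittered sampling,'' \emph{IEEE Trans. Signal Process.}, vol.~57, no.~12, 2009.

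\bibitem{CT} M.~Cucuringu and H.~Tyagi, ``Provably robust estimation of modulo 1 samples of a smooth function with applications to phase unwrapping,'' arXiv:1803.03669, 2018.

\bibitem{FT} M.~Fanuel and H.~Tyagi, ``Recovering H\"older smooth functions from noisy modulo samples,'' arXiv:2112.01610, 2021.

\bibitem{GT} B.~Green and T.~Tao, ``The quantitative behaviour of polynomial orbits on nilmanifolds,'' \emph{Ann. of Math.}, vol.~175, pp.~465--540, 2012.

\bibitem{Kov} O.~Kovrijkine, ``Some results related to the Logvinenko--Sereda theorem,'' \emph{Proc. Amer. Math. Soc.}, vol.~129, pp.~3037--3047, 2001.

\bibitem{Gun} C.~S. G\"unt\"urk, ``One-bit sigma-delta quantization with exponential accuracy,'' \emph{Comm. Pure Appl. Math.}, vol.~56, pp.~1608--1630, 2003.

\bibitem{Ros} A.~Rosenfeld, ``Digital straight line segments,'' \emph{IEEE Trans. Comput.}, vol.~C-23, no.~12, pp.~1264--1269, 1974.

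\bibitem{Boas} R.~P. Boas, \emph{Entire Functions}. Academic Press, 1954.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{Tsy} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
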